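\documentclass[11pt,reqno]{amsart}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\DeclareMathOperator{\Tr}{Tr}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ps}{\mathrm{P}_{\mathrm{succ}}}
\newcommand{\Esc}{E^{*}_{\mathrm{sc}}}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}
\newtheorem{coro}[theo]{Corollary}
\newtheorem{prop}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\begin{document}

\title[A direct proof of the strong converse exponent]{Classical Data Compression with Quantum Side Information: A Direct Proof of the Strong Converse Exponent}
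\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the compression of a memoryless classical source on a finite alphabet when the decoder holds finite-dimensional quantum side information. At rates below the conditional entropy, the optimal probability of correct decoding vanishes exponentially. Cheng, Hanson, Datta and Hsieh determined the exponent in terms of the sandwiched conditional R\'enyi entropy. We give a short, self-contained proof of their theorem. The optimizer in the formula for the exponent factorizes the source state through a tilted state and its marginal. A code attaining the exponent is then built from one eigenprojection of a tensor power of each. The proof uses no log-Euclidean divergence, universal symmetric state, pinching inequality, minimax theorem or earlier coding theorem. It also sharpens the finite blocklength bound: at every blocklength $n$, the exponent is within $O(\log(n+1)/n)$ of its limit, with an explicit constant that depends only on the dimensions.
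\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

A decoder who holds information correlated with a source needs fewer bits to recover its output. Slepian and Wolf \cite{SW73} quantified the saving for classical side information, and Devetak and Winter \cite{DW03} did so for quantum side information. In the latter problem, known as classical-quantum Slepian-Wolf (CQSW) coding, the source and the side information are described by $n$ copies of a classical-quantum (c-q) state $\rho_{XB}$. The threshold rate for reliable compression is the conditional entropy $H(X|B)_\rho$. Throughout, the alphabet of $X$ and the dimension of $B$ are finite.

At a fixed rate $R<H(X|B)_\rho$, the best probability of correct decoding decays exponentially in $n$. The rate of this decay is the \emph{strong converse exponent}. Cheng, Hanson, Datta and Hsieh \cite{CHDH} proved that it equals
\begin{equation}\label{eq:Esc}
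\Esc(R):=\sup_{\alpha>1}\frac{1-\alpha}{\alpha}\left(R-H^{*,\uparrow}_\alpha(X|B)_\rho\right),
\end{equation}
where $H^{*,\uparrow}_\alpha$ is the sandwiched conditional R\'enyi entropy. We reprove this theorem together with its two finite blocklength bounds, that is, Theorems~3 and~4 and Corollary~5 of \cite{CHDH}. The separate results of \cite{CHDH} on error exponents above the threshold and on moderate deviations are not treated here.

The difficulty lies in constructing codes that attain \eqref{eq:Esc}. Our construction starts from the first-order optimality conditions for \eqref{eq:Esc}. They give numbers $s\in(0,1)$ and $Z>0$ and a c-q state $\tau_{XB}$ such that
\begin{equation}\label{eq:idea}
\rho_{XB}=Z\,\tau_B^{s/2}\,\tau_{XB}^{1-s}\,\tau_B^{s/2}.
\end{equation}
This identity survives tensor powers. On an eigenspace of $\tau_B^{\otimes n}$ the outer factors become scalars, and the middle factor dominates a multiple of each of its eigenprojections. The change of measure from $\rho$ to $\tau$ is therefore a one-line operator inequality, although the factors do not commute. It remains to choose the two eigenspaces and to estimate one second moment for random binning.

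\subsection{Prior Works}\label{sec:prior}

Oohama and Han \cite{OH94} studied the strong converse for classical Slepian-Wolf coding. For CQSW, one-sided bounds were given by Tomamichel \cite{Tom12} and by Leditzky, Wilde and Datta \cite{LWD16}. The matching bound in \cite{CHDH} follows the method of Mosonyi and Ogawa \cite{MO17}, which extends that of Dueck and K\"orner \cite{DK79}. It first attains a weaker exponent, defined by the log-Euclidean divergence. It then improves that exponent by pinching blocks of $m$ copies with a universal symmetric state and letting $m$ grow. This method remains in use, for example in \cite{CHT26}. Table~\ref{table:compare} compares it with ours.

\begin{table}[ht]
\centering\small
\begin{tabular}{p{3.2cm}p{6.6cm}p{5.2cm}}
\toprule
Step & Proof in \cite{CHDH} & Present proof\\
\midrule
Auxiliary state & Log-Euclidean variational formula and a minimax theorem & Two first derivatives\\[3pt]
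Change of measure & Equipartition property of the smooth max-relative entropy & The operator inequality \eqref{eq:change}\\[3pt]
Code & Achievability theorem above the threshold, then pruning of messages & A most likely type, then one second moment estimate\\[3pt]
Passage to $H^{*,\uparrow}_\alpha$ & Universal state, pinching, additivity and a second limit & Not needed\\[3pt]
Remainder & $\frac{c}{m}\log(m+1)+O_m(n^{-1/2})$ & $O(\log(n+1)/n)$\\
\bottomrule
\end{tabular}
\vspace{0.6em}
\caption{The two proofs of the matching bound.}\label{table:compare}
\end{table}

Two other methods have been developed for related tasks. Oufkir and Berta \cite{OB24} obtain strong converse exponents in channel coding by rounding a semidefinite relaxation. They evaluate the relaxation by the composite hypothesis testing theorem of Hayashi and Tomamichel \cite{HT16}, whose proof uses a universal state, pinching and the G\"artner-Ellis theorem. Li, Qiu and Zhang \cite{LQZ26} treat soft covering by comparing real and complex interpolation of noncommutative $L_p$ spaces. We need none of these tools.

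Several of our ingredients are known, although we prove each in the form that we use. The fixed-point equation behind \eqref{eq:idea} is due to Hayashi and Tomamichel \cite[Lemma~5]{HT16}. Derivatives of R\'enyi quantities are expressed as von Neumann quantities of tilted states in \cite{CHT26} and in the work of Cheng and Tomamichel cited there, where this serves to prove converses. Our converse is the argument by H\"older's inequality found in \cite{CG24}; see also \cite{Mos21}. Random binning with a pretty good measurement is the standard CQSW code \cite{RR12}, and our estimate of its success is a variant of those in \cite{Mon07,BG14}. The eigenspaces are selected by applying the method of types \cite{CK11} to a Nussbaum-Szko\l{}a distribution \cite{NS09}. Our contribution is the use of \eqref{eq:idea} as a change of measure that produces the code directly (Proposition~\ref{prop:code}). We are not aware of an earlier proof along these lines.

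Section~\ref{sec:protocol} describes the protocol and Section~\ref{sec:main} states the results. Section~\ref{sec:pre} introduces the tilted state. The two bounds are proved in Section~\ref{sec:SC}, and Section~\ref{sec:discussion} contains closing comments.

\section{Slepian-Wolf Coding with Quantum Side Information}\label{sec:protocol}

Let $\cX$ be a finite alphabet, let $\cH_B$ have finite dimension $d$, and let
\[
\rho\equiv\rho_{XB}=\sum_{x\in\cX}\proj{x}\otimes\rho_x,\qquad \rho_x:=p(x)\rho_B^x,
\]
be a c-q state. Alice observes $\bx\in\cX^n$ and Bob holds $B^n$. We write $\rho_\bx:=\rho_{x_1}\otimes\dots\otimes\rho_{x_n}$.

A code $\cC$ consists of an encoder $\cE:\cX^n\to\cW$ and, for each $w\in\cW$, a measurement (POVM) $\{\Pi^{(w)}_\bx\}_{\bx\in\cX^n}$ on $B^n$. Its probability of success is
\[
\Ps(\cC):=\sum_{\bx\in\cX^n}\Tr\big[\rho_\bx\,\Pi_\bx^{(\cE(\bx))}\big].
\]
A randomized encoder is a mixture of deterministic ones, so it offers no advantage. For $R\ge0$, we call $\cC$ an $(n,R)$-code if $|\cW|\le2^{nR}$. The \emph{finite blocklength strong converse exponent} is
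\[
sc(n,R):=-\frac1n\log\,\sup\{\Ps(\cC):\cC\text{ is an }(n,R)\text{-code}\}.
\]
All logarithms are to base $2$.

\section{Main Results}\label{sec:main}

In the following statements, $\rho_{XB}$ is any c-q state as in Section~\ref{sec:protocol}. No condition on its rank is imposed.

\begin{theo}\label{theo:converse}
For all $R\ge0$ and $n\ge1$, we have $sc(n,R)\ge\Esc(R)$. If $R<H(X|B)_\rho$, then $\Esc(R)>0$.
\end{theo}
\noindent We prove Theorem~\ref{theo:converse} in Section~\ref{sec:converse}.

\begin{theo}\label{theo:match}
Let $N:=|\cX|d^2$. For all $R\ge0$ and $n\ge1$,
\begin{equation}\label{eq:match}
sc(n,R)\le\Esc(R)+\frac{3N\log(n+1)+N\log N+2}{n}.
\end{equation}
\end{theo}
\noindent We prove Theorem~\ref{theo:match} in Section~\ref{sec:match}. The two bounds determine the limit.

\begin{coro}\label{coro:exact}
For all $R\ge0$, we have $\lim_{n\to\infty}sc(n,R)=\Esc(R)$.
\end{coro}

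\begin{remark}
Theorem~4 of \cite{CHDH} asserts, for $R<H(X|B)_\rho$ and every $m\ge1$, that
\[
sc(n,R)\le\Esc(R)+\frac cm\log(m+1)+O_m\big(n^{-1/2}\big),\qquad c=\tfrac32(d+2)(d-1).
\]
Since $\log(n+1)\le2\sqrt n$, the remainder in \eqref{eq:match} is at most $(6N+N\log N+2)/\sqrt n$. Theorem~\ref{theo:match} therefore implies this bound, even with the term $\frac cm\log(m+1)$ deleted.
\end{remark}

\begin{remark}
One may instead round upwards and take $|\cW|=\lceil2^{nR}\rceil$. Theorem~\ref{theo:match} then holds unchanged, as additional messages cannot hurt. The inequality of Theorem~\ref{theo:converse} holds with $\Esc$ evaluated at the actual rate $\frac1n\log|\cW|$, which changes its value by at most $1/n$. Corollary~\ref{coro:exact} is unaffected.
\end{remark}

\section{Preliminaries and Notation}\label{sec:pre}

We identify an operator $K$ on $B$ with $\one_X\otimes K$, and write $|y|^+:=\max\{y,0\}$. Powers and logarithms of a positive semi-definite operator are taken on its support. The notation $\sigma\gg\rho_B$ means that the support of $\sigma$ contains that of $\rho_B$. For $A\ge0$, let $\|A\|_p:=(\Tr A^p)^{1/p}$.

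We use two standard matrix facts \cite{Bha97}. The operators $CC^\dagger$ and $C^\dagger C$ have the same nonzero eigenvalues. For $A,A'\ge0$ and $0<s<1$, H\"older's inequality states that $\Tr[AA']\le\|A\|_{1/(1-s)}\|A'\|_{1/s}$.

\subsection{Entropic Quantities}

Let $H(\omega):=-\Tr[\omega\log\omega]$ and $H(X|B)_\omega:=H(\omega_{XB})-H(\omega_B)$. For $\alpha>1$, the sandwiched conditional R\'enyi entropy \cite{MDS13,WWY14} is
\[
H^{*,\uparrow}_\alpha(X|B)_\rho:=\sup_{\sigma\gg\rho_B}\frac1{1-\alpha}\log\Tr\Big[\big(\rho^{1/2}\sigma^{\frac{1-\alpha}\alpha}\rho^{1/2}\big)^\alpha\Big],
\]
where $\sigma$ ranges over states of $B$. Fix $R\ge0$. For $0\le s<1$ and a state $\sigma\gg\rho_B$, define
\[
Z(s,\sigma):=\big\|\sigma^{-s/2}\rho\,\sigma^{-s/2}\big\|_{\frac1{1-s}}=\big\|\rho^{1/2}\sigma^{-s}\rho^{1/2}\big\|_{\frac1{1-s}},\qquad
F(s,\sigma):=-\log Z(s,\sigma)-sR.
\]
The substitution $s=(\alpha-1)/\alpha$ turns \eqref{eq:Esc} into a joint supremum:
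\begin{equation}\label{eq:joint}
\Esc(R)=\sup_{0<s<1}\ \sup_{\sigma\gg\rho_B}F(s,\sigma).
\end{equation}

\begin{remark}\label{rem:support}
Replacing $\cH_B$ by the support of $\rho_B$ changes neither $sc(n,R)$ nor $H(X|B)_\rho$. It cannot increase $N$ or the supremum \eqref{eq:joint}. We may therefore assume $\rho_B>0$ when proving Theorem~\ref{theo:match} and the positivity of $\Esc(R)$.
\end{remark}

\subsection{The Tilted State}

Given $(s,\sigma)$, write $Z=Z(s,\sigma)$ and define the \emph{tilted state}
\[
\tau\equiv\tau_{XB}:=\big(Z^{-1}\sigma^{-s/2}\rho\,\sigma^{-s/2}\big)^{\frac1{1-s}}.
\]
It is a c-q state, and its definition can be rewritten as
\begin{equation}\label{eq:factor}
\rho=Z\,\sigma^{s/2}\,\tau^{1-s}\,\sigma^{s/2}.
\end{equation}
The supremum \eqref{eq:joint} need not be attained with $0<s<1$, so we maximize over a slightly smaller interval.

\begin{prop}[Properties of the Tilted State]\label{prop:tilt}
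Assume $\rho_B>0$.
\begin{enumerate}
\item[(a)] For $0\le s<1$ and every state $\sigma>0$, we have $\partial_sF(s,\sigma)=H(\tau)+\Tr[\tau_B\log\sigma]-R$.
\item[(b)] For $0<\eps<\frac12$, the function $F$ attains its maximum over $s\in[\eps,1-\eps]$ and states $\sigma>0$. At a maximizer, with $\Delta:=H(X|B)_\tau-R$,
\[
\tau_B=\sigma\qquad\text{and}\qquad|\Delta|^+-s\Delta=\eps|\Delta|.
\]
\end{enumerate}
\end{prop}
\noindent The proof, a computation of two derivatives, is given in Appendix~\ref{app:tilt}.

\section{The Success Exponent at a Fixed Rate (Strong Converse Regime)}\label{sec:SC}

\subsection{Converse bound}\label{sec:converse}

\begin{proof}[Proof of Theorem~\ref{theo:converse}]
Fix an $(n,R)$-code $\cC$, a number $s\in(0,1)$ and a state $\sigma\gg\rho_B$. Put
\[
\Pi:=\sum_\bx\proj{\bx}\otimes\Pi_\bx^{(\cE(\bx))},\qquad\Sigma:=\one_{X^n}\otimes\sigma^{\otimes n}.
\]
Then $0\le\Pi\le\one$. Moreover $\Tr[\Sigma\Pi]\le|\cW|$, because the sequences encoded as a given $w$ contribute at most $1$.

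Let $(u_i)$ be an orthonormal eigenbasis of $\Pi^{1/2}\Sigma^s\Pi^{1/2}$, and let $v_i:=\Pi^{1/2}u_i$. Since $\|v_i\|\le1$, the scalar Jensen inequality for $y\mapsto y^{1/s}$ gives
\[
\big\|\Sigma^{s/2}\Pi\,\Sigma^{s/2}\big\|_{1/s}^{1/s}=\sum_i\langle v_i|\Sigma^s|v_i\rangle^{1/s}\le\sum_i\langle v_i|\Sigma|v_i\rangle=\Tr[\Sigma\Pi]\le2^{nR}.
\]
By \eqref{eq:factor} and H\"older's inequality,
\[
\Ps(\cC)=Z^n\Tr\big[(\tau^{\otimes n})^{1-s}\,\Sigma^{s/2}\Pi\,\Sigma^{s/2}\big]\le Z^n2^{snR}=2^{-nF(s,\sigma)}.
\]
Together with \eqref{eq:joint}, this gives $sc(n,R)\ge\Esc(R)$.

For the positivity, assume $\rho_B>0$. At $(s,\sigma)=(0,\rho_B)$ we have $F=0$ and $\tau=\rho$. Proposition~\ref{prop:tilt}(a) shows that $\partial_sF=H(X|B)_\rho-R$ there. If this is positive, then $F(s,\rho_B)>0$ for small $s>0$.
\end{proof}

\subsection{Matching bound}\label{sec:match}

Theorem~\ref{theo:match} follows from two propositions. The first turns any pair of eigenprojections of $\tau$ and $\tau_B$ into a code. The second supplies a good pair for tensor powers.

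\begin{prop}[One-Shot Code]\label{prop:code}
Let $\rho$ and $\tau$ be c-q states with $\rho=Z\,\tau_B^{s/2}\tau^{1-s}\tau_B^{s/2}$ for some $Z>0$ and $s\in(0,1)$. Let $P$ be the eigenprojection of $\tau$ for an eigenvalue $\mu>0$, and let $Q$ be that of $\tau_B$ for an eigenvalue $\lambda>0$. Put $L:=\lambda/\mu$ and $\pi:=\mu\Tr[PQ]$. For every integer $M\ge1$, there is a code $\cC$ for one copy of $\rho$ with $|\cW|=M$ and
\[
\Ps(\cC)\ge\frac{Z\,L^s\,\pi^2}{1+L/M}.
\]
\end{prop}

\begin{prop}[A Typical Pair of Eigenvalues]\label{prop:type}
Let $\tau$ be a state of $XB$, let $N=|\cX|d^2$ and let $n\ge1$. There are eigenvalues $\mu>0$ of $\tau^{\otimes n}$ and $\lambda>0$ of $\tau_B^{\otimes n}$, with eigenprojections $P$ and $Q$, such that
\[
\mu\Tr[PQ]\ge(n+1)^{-N},\qquad\Big|\log\frac\lambda\mu-nH(X|B)_\tau\Big|\le N\log N+N\log(n+1).
\]
\end{prop}

\noindent Their proofs are in Sections~\ref{sec:code} and~\ref{sec:type}.

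\begin{proof}[Proof of Theorem~\ref{theo:match}]
Assume $\rho_B>0$, as Remark~\ref{rem:support} allows. Fix $\eps\in(0,\frac12)$ and take $s,\sigma,\tau,\Delta$ from Proposition~\ref{prop:tilt}(b). Since $\sigma=\tau_B$, Eq.~\eqref{eq:factor} shows that $\rho^{\otimes n}$ and $\tau^{\otimes n}$ satisfy the hypothesis of Proposition~\ref{prop:code} with the constant $Z^n$. Apply that proposition with the eigenvalues of Proposition~\ref{prop:type} and with $M=\lfloor2^{nR}\rfloor\ge2^{nR-1}$.

Put $y:=\log L-nR$. Then $1+L/M\le1+2^{y+1}\le2^{|y|^++2}$, and $-\log(Z^nL^s)=nF(s,\sigma)-sy$. Hence
\[
n\,sc(n,R)\le nF(s,\sigma)+\big(|y|^+-sy\big)+2N\log(n+1)+2.
\]
The function $y\mapsto|y|^+-sy$ is $1$-Lipschitz, and its value at $n\Delta$ is $n\eps|\Delta|$. Proposition~\ref{prop:type} bounds $|y-n\Delta|$, and \eqref{eq:joint} gives $F(s,\sigma)\le\Esc(R)$. Therefore
\[
n\,sc(n,R)\le n\Esc(R)+n\eps|\Delta|+3N\log(n+1)+N\log N+2.
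\]
Since $|\Delta|\le R+\log(|\cX|d)$ for every $\eps$, letting $\eps\to0$ at fixed $n$ proves \eqref{eq:match}.
\end{proof}

\subsubsection{Proof of Proposition~\ref{prop:code}}\label{sec:code}

We may assume $\pi>0$. Write $\tau=\sum_x\proj x\otimes\tau_x$. As a function of $\tau$, the projection $P$ has the form $\sum_x\proj x\otimes P_x$. Define $T_x:=QP_xQ$, so that $0\le T_x\le Q$ and $\sum_x\Tr T_x=\pi/\mu$. From $\tau_BQ=\lambda Q$, $\tau_x^{1-s}\ge\mu^{1-s}P_x$ and $\tau_x\ge\mu P_x$ we obtain
\begin{gather}
Q\rho_xQ=Z\lambda^s\,Q\tau_x^{1-s}Q\ \ge\ ZL^s\mu\,T_x,\label{eq:change}\\
\sum_xT_x\ \le\ \mu^{-1}Q\tau_BQ=LQ.\label{eq:load}
\end{gather}

\emph{Encoder.} Choose the values $\cE(x)\in\{1,\dots,M\}$ independently and uniformly, and put $S_w:=\sum_{x:\cE(x)=w}T_x$. The expectation of $\sum_w\Tr S_w^2$ is
\[
\sum_x\Tr T_x^2+\frac1M\sum_{x\ne x'}\Tr[T_xT_{x'}].
\]
By $T_x^2\le T_x$ and \eqref{eq:load}, this is at most $(1+L/M)\sum_x\Tr T_x$. We can thus fix an encoder for which
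\begin{equation}\label{eq:second}
\sum_w\Tr S_w^2\le\Big(1+\frac LM\Big)\frac\pi\mu.
\end{equation}

\emph{Decoder.} For $w=\cE(x)$, let
\[
\Pi_x:=S_w^{-1/2}T_xS_w^{-1/2},\qquad G_x:=S_w^{-1/4}T_xS_w^{-1/4}.
\]
For each $w$, the operators $\Pi_x$ with $\cE(x)=w$ sum to the support projection of $S_w$. Complete them to a POVM in any way. Since $\Pi_x=Q\Pi_xQ$, inequality \eqref{eq:change} gives
\begin{equation}\label{eq:succ}
\Ps(\cC)\ge ZL^s\mu\sum_x\Tr[T_x\Pi_x]=ZL^s\mu\sum_x\Tr G_x^2.
\end{equation}

The ranks of the $G_x$ sum to at most $\Tr P\le1/\mu$, and $\sum_x\Tr G_x=\sum_w\Tr S_w^{1/2}$. Consequently,
\[
\sum_x\Tr G_x^2\ \ge\ \mu\Big(\sum_w\Tr S_w^{1/2}\Big)^2\ \ge\ \mu\,\frac{\big(\sum_w\Tr S_w\big)^3}{\sum_w\Tr S_w^2}\ \ge\ \frac{\pi^2}{\mu\,(1+L/M)}.
\]
The first step is the Cauchy-Schwarz inequality for the nonzero eigenvalues of the $G_x$. The second is the scalar H\"older inequality $(\sum a_i)^3\le(\sum a_i^{1/2})^2\sum a_i^2$ for the eigenvalues of the $S_w$. The third uses \eqref{eq:second} and $\sum_w\Tr S_w=\pi/\mu$. Substituting into \eqref{eq:succ} proves the claim. \qed

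\subsubsection{Proof of Proposition~\ref{prop:type}}\label{sec:type}

Write $\tau=\sum_i\mu_i\proj{e_i}$ and $\tau_B=\sum_j\lambda_j\proj{f_j}$ in orthonormal eigenbases. The numbers
\[
q_{(i,j)}:=\mu_i\,\langle e_i|\big(\one_X\otimes\proj{f_j}\big)|e_i\rangle
\]
form a probability distribution with marginals $(\mu_i)$ and $(\lambda_j)$. Its support $\cA$ has at most $N$ elements. For $a=(i,j)\in\cA$, put $\ell_a:=\log(\lambda_j/\mu_i)$. The marginals determine the mean of $\ell_a$, and they show that both $\mu_i$ and $\lambda_j$ lie in $[q_a,1]$. Thus
\begin{equation}\label{eq:ell}
\sum_{a\in\cA}q_a\ell_a=H(X|B)_\tau,\qquad|\ell_a|\le\log\frac1{q_a}.
\end{equation}

Draw $n$ independent samples from $q$, and let $k=(k_a)_{a\in\cA}$ be a most likely vector of counts. There are at most $(n+1)^N$ vectors of counts, so $k$ has probability at least $(n+1)^{-N}$. Set
\[
\mu:=\prod_{(i,j)\in\cA}\mu_i^{k_{(i,j)}},\qquad\lambda:=\prod_{(i,j)\in\cA}\lambda_j^{k_{(i,j)}}.
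\]
Expanding $P$ and $Q$ in the product eigenbases shows that $\mu\Tr[PQ]$ is the probability that the samples $(i_r,j_r)_{r\le n}$ satisfy $\prod_r\mu_{i_r}=\mu$ and $\prod_r\lambda_{j_r}=\lambda$. Every sequence with counts $k$ does so, which proves the first claim.

The multinomial probability of $k$ cannot increase when one count is moved from $a$ to $b$. Hence
\[
k_aq_b\le(k_b+1)q_a\qquad\text{for all }a,b\in\cA,
\]
the cases $a=b$ and $k_a=0$ being trivial. Summing over $a$ gives $nq_b\le k_b+1$, and summing over $b$ gives $k_a\le(n+N)q_a$. Since also $k_a\ge0$,
\[
|k_a-nq_a|\le Nq_a+u_a,\qquad u_a:=\min\{1,nq_a\}.
\]
As $0<u_a\le1$, concavity of the logarithm gives $u_a\log(1/q_a)\le u_a\log(1+n/u_a)\le\log(1+n)$. By \eqref{eq:ell},
\[
\Big|\log\frac\lambda\mu-nH(X|B)_\tau\Big|=\Big|\sum_a(k_a-nq_a)\ell_a\Big|\le\sum_a(Nq_a+u_a)\log\frac1{q_a}\le N\log N+N\log(n+1).
\]
This proves the second claim. \qed

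\section{Discussion}\label{sec:discussion}

Both bounds on $sc(n,R)$ come from the factorization \eqref{eq:factor}. For an arbitrary pair $(s,\sigma)$, H\"older's inequality turns it into a converse. For a maximizing pair, it also gives a code. Stationarity in $\sigma$ yields $\tau_B=\sigma$, so the same projection $Q$ serves for the change of measure \eqref{eq:change} and for the packing constraint \eqref{eq:load}. Stationarity in $s$ matches $H(X|B)_\tau$ to the rate, and at an endpoint the mismatch costs only $\eps|\Delta|$. Low rates therefore need no separate construction.

The two theorems determine the optimal success probability up to a factor polynomial in $n$, uniformly over all rates and all c-q states of given dimensions. We have not tried to optimize the degree $3N$ of this polynomial, and the argument does not identify the exact prefactor.

\appendix

\section{Proof of Proposition~\ref{prop:tilt}}\label{app:tilt}

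Let $A\ge0$ be nonzero and let $K$ be Hermitian. For $t\in\mathbb R$ and $\theta>0$, consider
\[
g(t,\theta):=\log\big\|2^{tK/2}A\,2^{tK/2}\big\|_{1/\theta}=\theta\log\Tr\big[(A^{1/2}2^{tK}A^{1/2})^{1/\theta}\big].
\]
The operator $C_t:=A^{1/2}2^{tK}A^{1/2}$ is positive definite on the support of $A$ and vanishes on its complement, so $g$ is smooth. Let $\omega:=A^{1/\theta}/\Tr A^{1/\theta}$. Using $\frac{d}{dt}\Tr C_t^{\,p}=p\Tr[C_t^{\,p-1}\dot C_t]$, we find
\begin{equation}\label{eq:deriv}
\partial_tg(0,\theta)=\Tr[\omega K],\qquad\partial_\theta g(0,\theta)=\log\Tr A^{1/\theta}-\Tr\big[\omega\log A^{1/\theta}\big]=H(\omega).
\end{equation}
Below, $Y:=\sigma^{-s/2}\rho\,\sigma^{-s/2}$.

\smallskip
(a) Take $A=Y$ and $K=-\log\sigma$. Then $\log Z(s+t,\sigma)=g(t,1-s-t)$, and $\omega=\tau$ at $\theta=1-s$. By \eqref{eq:deriv}, $\partial_s\log Z=-\Tr[\tau_B\log\sigma]-H(\tau)$, which is the claim.

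\smallskip
(b) For $s\in[\eps,1-\eps]$, the norm $Z(s,\sigma)$ is at least the average eigenvalue of $Y$, so
\[
Z(s,\sigma)\ge\frac{\Tr[\rho_B\sigma^{-s}]}{|\cX|d}\ge\frac{\Tr[\rho_B\sigma^{-\eps}]}{|\cX|d}.
\]
Since $\rho_B>0$, it follows that $F\to-\infty$, uniformly in $s$, as the least eigenvalue of $\sigma$ tends to $0$. By continuity and compactness, a maximizer $(s,\sigma)$ exists.

Let $K$ be any Hermitian operator on $B$, and define
\[
\Gamma_t:=\sigma^{s/2}\,2^{-tK}\sigma^{s/2},\qquad\sigma_t:=\big(\Gamma_t/\|\Gamma_t\|_{1/s}\big)^{1/s}.
\]
The $\sigma_t$ are positive definite states with $\sigma_0=\sigma$ and $\sigma_t^{-s}=\|\Gamma_t\|_{1/s}\,\sigma^{-s/2}2^{tK}\sigma^{-s/2}$. Hence
\[
\log Z(s,\sigma_t)=\log\big\|2^{-tK/2}\sigma^s\,2^{-tK/2}\big\|_{\frac1s}+\log\big\|2^{tK/2}\,Y\,2^{tK/2}\big\|_{\frac1{1-s}}.
\]
The left-hand side is smallest at $t=0$. By \eqref{eq:deriv}, its derivative there is $-\Tr[\sigma K]+\Tr[\tau_BK]$, which must therefore vanish. As $K$ is arbitrary, $\tau_B=\sigma$.

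Part (a) now reads $\partial_sF(s,\sigma)=\Delta$. Maximality forces $s=1-\eps$ if $\Delta>0$, and $s=\eps$ if $\Delta<0$. In both cases, and also when $\Delta=0$, we have $|\Delta|^+-s\Delta=\eps|\Delta|$. \qed

\end{document}
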